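# Estimating Stable Coefficients alongside Time-Varying Parameters of Various Smoothness in Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast a constant regression coefficient can be estimated when the other coefficients vary over time and may depend arbitrarily on the regressors and errors. Nishi (2024) shows that kernel regression estimates all coefficients at the rate $T^{-\alpha/(2\alpha+1)}$ if their paths have smoothness $\alpha$ in probability. We let the smoothness bound hold in $q$-th moment, with $q=0$ standing for the bound in probability, and obtain three results. First, for weakly dependent regressors with constant second moments and moments of all orders, the same estimator with a wider bandwidth approaches the rate $T^{-\rho}$ for the constant coefficients, where $\rho=\min\{1/2,\ \alpha/(1+2\alpha(1-q)_+)\}$. Second, $T^{-\rho}$ is exactly the optimal rate in a regression with a time-varying intercept, a bounded i.i.d. regressor and independent Gaussian errors. At $q=0$, Nishi's rate therefore cannot be improved even for a coefficient known to be constant. The proof uses queues to build two models with different slopes and identical data. Third, if the intercept is a rescaled Gaussian random walk and the errors satisfy only Nishi's orthogonality and weak dependence conditions, uniformly in $T$, the optimal rate is $\log T/\sqrt T$.

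## 1 Introduction

Instability often affects some coefficients of a regression much more than others. Consider the linear model

$$
y_t=x_t'\beta_{T,t}+\varepsilon_t=z_t'\theta_{T,t}+w_t'\mu_{T,t}+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}
$$

where $x_t=(z_t',w_t')'$. The coefficient of interest $\theta_{T,t}$ is smooth or constant in $t$, while $\mu_{T,t}$ may be rough. An asset pricing regression with a stable beta and a drifting alpha is an example.

Nishi (2024) analyzes kernel regression in (1) under a very weak condition. The oscillation of $\beta_{T,t}$ over $a$ periods need only be $O_p((a/T)^\alpha)$, and the path may be arbitrarily correlated with $x_t$ and $\varepsilon_t$. The resulting rate is $T^{-\alpha/(2\alpha+1)}$. Since $\alpha$ describes the whole vector, the roughest coefficient sets the rate and the bandwidth for all of them.

Earlier work suggests that this should be easy to improve for $\theta_{T,t}$. Fan and Zhang (1999) estimate a smoother coefficient at its own rate by a two-step method. Kristensen (2012) and Zhang and Wu (2012) estimate constant coefficients at the rate $T^{-1/2}$ when the others are smooth functions of time. Giraitis, Kapetanios, Li and Nguyen (2024) obtain the parametric rate under general heterogeneity. With an i.i.d. regressor and a nonrandom Hölder intercept, differencing gives that rate for every positive Hölder exponent (Wang, Brown and Cai, 2011). Li and Müller (2009) show that local instability leaves standard inference on stable parameters valid. To our knowledge, the optimal rate under Nishi's smoothness condition has not been determined.

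We determine it along a scale of conditions that starts at Nishi's. Suppose the oscillation bound for $\mu_{T,t}$ holds in $q$-th moment, where $q=0$ means in probability. The answer is governed by

$$
\rho(\alpha,q)=\min\left\{\frac12,\ \frac{\alpha}{1+2\alpha(1-q)_+}\right\}. \tag{2}
$$

Our first result improves the bias bound for the kernel estimator of $\theta_{T,t}$. It assumes that the regressors are weakly dependent with constant second moments. If they also have moments of all orders, the variation in $\mu_{T,t}$ is negligible for every bandwidth $T^\gamma$ with $-1<\gamma<2\rho-1$. In particular, a smooth coefficient can be estimated with the conventional $T^{-1/5}$ bandwidth when the others are rescaled random walks, however these are correlated with the data.

Our second and main result is that $\rho$ cannot be increased by any estimator. We prove this for a constant slope, a time-varying intercept, a bounded i.i.d. regressor and independent Gaussian errors. There the optimal rate is exactly $T^{-\rho}$, so the parametric rate is attainable if and only if $\alpha\min(q,1)\ge1/2$. At $q=0$ it is attainable for no finite $\alpha$, and the constant slope inherits the nonparametric rate of the intercept.

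For $q=0$, the argument is related to contamination bounds in robust statistics (Chen, Gao and Ren, 2018; Qiao and Valiant, 2018). For $0<q<1$, the contamination must be arranged correctly on all time scales at once. We achieve this with Burke's output theorem for queues (Burke, 1956; Hsu and Burke, 1976). Queueing couplings of sequences with different means are known in probability (O'Connell and Yor, 2001; Angel, 2006; Ferrari and Martin, 2007). We build a Gaussian version with bounded displacements and show that it yields a least favorable coefficient path.

Our third result concerns the rescaled Gaussian random walk, which lies on the boundary $\alpha\min(q,1)=1/2$. Nishi requires $x_t\varepsilon_t$ to be centered and serially uncorrelated, which is weaker than independence of regressors and errors. Under this condition, the optimal rate for a constant slope is $\log T/\sqrt T$. As usual in minimax theory, the joint law in the lower bound varies with $T$ within fixed bounds.

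Section 2 defines the smoothness classes. Section 3 studies the kernel estimator, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendices A and B.

**Notation:** We write $\|\cdot\|$ for the Frobenius norm, $u_+=\max(u,0)$ and $\Delta v_t=v_t-v_{t-1}$. The standard normal density and distribution function are $\phi$ and $\Phi$. The constant $C$ does not depend on $T$ and may change between occurrences.

## 2 Moment Smoothness of Time-Varying Parameters

The local constant estimator is

$$
\hat\beta_t=\Big(\sum_{i=1}^TK\Big(\frac{t-i}{Th}\Big)x_ix_i'\Big)^{-1}\sum_{i=1}^TK\Big(\frac{t-i}{Th}\Big)x_iy_i ,
$$

where $h\to0$ and $Th\to\infty$. Let $\hat\theta_t$ be its block corresponding to $z_t$. We measure the oscillation of the other block of coefficients by

$$
\omega_t(a)=\max_{1\le j\le T,\ |j-t|\le a}\|\mu_{T,j}-\mu_{T,t}\| .
$$

**Definition 1.** Let $\alpha>0$ and $q\ge0$. An array with $\mu_{T,1}=O_p(1)$ belongs to $\mathrm{TVP}(\alpha,q)$ if the relevant condition below holds.

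(a) For $q>0$: $E[\omega_t(a)^q]\le C(a/T)^{\alpha q}$ for all large $T$ and all $t,a\in\{1,\dots,T\}$.

(b) For $q=0$: $\lim_{M\to\infty}\limsup_{T\to\infty}\max_{1\le t,a\le T}P\big(\omega_t(a)>M(a/T)^\alpha\big)=0$.

The definition places no restriction on the dependence between $\mu_{T,t}$ and the regressors or errors. By the inequalities of Jensen and Markov, the classes shrink as $q$ increases.

**Remark 1.** The class $\mathrm{TVP}(\alpha,0)$ is Nishi's type-a $\mathrm{TVP}(\alpha)$ class with the bound required uniformly in the date and the window length. Lower bounds for it therefore apply to his class. The thin-tail condition of Giraitis, Kapetanios and Marcellino (2021) controls all moments of the increments, and so corresponds to the opposite end of the scale.

**Example 1 (Hölder functions).** If $\mu_{T,t}=f(t/T)$ with $f$ Hölder continuous of exponent $\alpha\le1$, the array is in $\mathrm{TVP}(\alpha,q)$ for every $q$.

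**Example 2 (The random walk).** Let $\mu_{T,t}=\mu_{T,0}+T^{-1/2}\sum_{i=1}^tu_i$, where $\mu_{T,0}=O_p(1)$ and the $u_i$ are i.i.d. with mean zero and finite variance. Doob's inequality places this array in $\mathrm{TVP}(1/2,2)$.

**Example 3 (A break at a random date).** A unit jump at a uniformly distributed date has $E[\omega_t(a)^q]\le Ca/T$. It is in $\mathrm{TVP}(\alpha,q)$ whenever $\alpha q\le1$. Values $q<1$ thus arise naturally for paths that move rarely.

**Example 4 (Temporary episodes).** Suppose $\mu_{T,t}$ is zero except during random episodes, when its norm is at most $A$. Then $E[\omega_t(a)^q]$ is at most $(2A)^q$ times the probability that the window meets an episode. Our least favorable paths for $q<1$ have this form.

## 3 Asymptotics

### 3.1 Assumptions

**Assumption 1.** The kernel $K$ is nonnegative, is Lipschitz on $[-1,1]$, vanishes elsewhere and integrates to one.

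**Assumption 2.** The law of $\{(x_t,\varepsilon_t)\}$ may depend on $T$. There are $\Omega>0$, $r\ge2$ and $C$, all independent of $T$, such that:

(a) for every set $I$ of consecutive dates, $\big(E\|\sum_{i\in I}(x_ix_i'-\Omega)\|^r\big)^{1/r}\le C|I|^{1/2}$;

(b) $x_t\varepsilon_t$ is centered and serially uncorrelated, with $E\|x_t\varepsilon_t\|^2\le C$.

When $E[x_tx_t']=\Omega$ for all $t$, Nishi's near epoch dependence (NED) condition implies (a) with $r=2$. Indeed, it makes $x_tx_t'-\Omega$ an $L_2$-mixingale of size $-1/2$ (Davidson, 1994, Chapter 17), and the inequality of McLeish (1975) applies. Part (a) holds for every $r$ if the regressors are i.i.d. with all moments finite, or form a stationary Gaussian autoregression.

### 3.2 Asymptotic properties of $\hat\theta_t$

Let $\hat\theta_t^\circ$ be the infeasible estimator obtained by replacing $y_i$ with $z_i'\theta_{T,i}+\varepsilon_i$. It is the value that $\hat\theta_t$ would take if $\mu_{T,t}$ were constant. The whole effect of the rough coefficients is therefore

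$$
S_{T,t}=\hat\theta_t-\hat\theta_t^\circ .
$$

Nishi's argument gives $S_{T,t}=O_p(h^\alpha)$. The next theorem reduces this bound.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\mu_{T,t}\in\mathrm{TVP}(\alpha,q)$. Let $t=\lfloor T\tau\rfloor$ with $\tau\in(0,1)$, and put $\kappa=\min\{1,q(1-1/r)\}$. Then*

$$
S_{T,t}=\begin{cases}
o_p(h^\alpha)&\text{if }q=0,\\[2pt]
O_p\big(h^\alpha(Th)^{-\min(\alpha\kappa,\,1/2)}\big)&\text{if }q>0,\ \alpha\kappa\ne1/2,\\[2pt]
O_p\big(h^\alpha(Th)^{-1/2}\log T\big)&\text{if }\alpha\kappa=1/2 .
\end{cases} \tag{3}
$$

*If $\theta_{T,t}=\theta_T$ is constant in $t$, then $\hat\theta_t-\theta_T=S_{T,t}+O_p((Th)^{-1/2})$.*

**Corollary 1.** *In addition, suppose that $\{(x_t,\varepsilon_t)\}$ satisfies Assumption 2 of Nishi (2024), that $x_t$ and $x_t\varepsilon_t$ are covariance stationary, and that $\theta_{T,t}$ is in his type-a $\mathrm{TVP}(\alpha_1)$ class. Let $h=cT^\gamma$ with $c>0$ and*

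$$
-1<\gamma<\min\Big\{-\frac1{2\alpha_1+1},\ 2\rho(\alpha,\kappa)-1\Big\}. \tag{4}
$$

*Then $\sqrt{Th}(\hat\theta_t-\theta_{T,t})\xrightarrow{d}N(0,V)$, where $V$ is the upper left block of $\Omega^{-1}\Sigma\Omega^{-1}$ and $\Sigma=E[\varepsilon_1^2x_1x_1']\int K^2$.*

*If Assumption 2(a) holds for every $r$, then $\kappa$ may be replaced by $q$ in (4). If $q=0$ and $\alpha_1>\alpha$, the endpoint $\gamma=-1/(2\alpha+1)$ is also allowed.*

A constant coefficient belongs to every type-a class, so only the second restriction in (4) applies to it. When Assumption 2(a) holds for every $r$, the rate exponent $(1+\gamma)/2$ can then be taken arbitrarily close to $\rho(\alpha,q)$.

**Example 2 (Continued).** Here $q=r=2$ already gives $\kappa=1$, and $S_{T,t}=O_p(\log T/\sqrt T)$. Hence $\sqrt{Th}\,S_{T,t}=o_p(1)$ whenever $h=o((\log T)^{-2})$. In particular, $\hat\theta_t$ and $\hat\theta_t^\circ$ are first-order equivalent at $h=cT^{-1/5}$. The restriction $\gamma<-1/2$ is needed for the random-walk coefficients themselves, but under Assumption 2 it does not extend to the smooth ones.

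## 4 On Optimality: Lower Bounds and Implications

We now consider all estimators of the slope in

$$
y_t=\theta_Tz_t+\mu_{T,t}+\varepsilon_t, \tag{5}
$$

where $z_t$ is scalar and $\theta_T$ is a bounded nonrandom sequence. A rate $r_T$ is *attainable* if one estimator has error $O_p(r_T)$ under every array allowed by the model. It is *optimal* if it is attainable and no $o(r_T)$ rate is. The estimator may use $\alpha$ and $q$.

### 4.1 When the intercept belongs to $\mathrm{TVP}(\alpha,q)$

**Assumption 3.** The $z_t$ are i.i.d. with a fixed nondegenerate law on $[-1,1]$. The $\varepsilon_t$ are i.i.d. $N(0,1)$ and independent of $\{z_t\}$.

This implies Assumption 2 for every $r$, as well as Nishi's conditions on the regressors and errors.

**Theorem 2.** *Let $\alpha>0$, $q\ge0$ and $\rho=\rho(\alpha,q)$. In model (5), under Assumption 3 and $\mu_{T,t}\in\mathrm{TVP}(\alpha,q)$, the optimal rate for $\theta_T$ is $T^{-\rho}$.*

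*Moreover, suppose $\rho<1/2$. Let $\delta_T=T^{-\rho}$ if $q>0$, and let $\delta_T$ be any positive $o(T^{-\rho})$ sequence if $q=0$. For all large $T$ there are error sequences $\varepsilon_t,\varepsilon_t'$, each satisfying Assumption 3 with the same $z_t$, and an array $\mu_{T,t}\in\mathrm{TVP}(\alpha,q)$ such that*

$$
\delta_Tz_t+\varepsilon_t=\mu_{T,t}+\varepsilon_t',\qquad t=1,\dots,T. \tag{6}
$$

The left side of (6) is a classical regression with no instability. The right side has slope zero. A confidence interval with coverage at least $1-c$ in both models therefore has length at least $\delta_T$ with probability at least $1-2c$, even when all coefficients are constant.

The following informal calculation explains (2) for $0<q<1$. Suppose a slope difference $\delta$ is offset by intercept episodes of height $A$. They must occupy a fraction of about $\delta/A$ of the dates, so Definition 1 at $a=1$ requires $\delta A^{q-1}\lesssim T^{-\alpha q}$. A window of length $\delta^{-2}$ is long enough to reveal the slope difference, so it must often meet an episode. This requires $A\lesssim(\delta^{-2}/T)^\alpha$. The two constraints together give $\delta\lesssim T^{-\rho}$.

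To attain this order, the episodes must cluster at every intermediate scale. The idle times of a heavily loaded queue have the required pattern.

**Remark 2.** The intercept in (6) depends on the current regressor and, for $q<1$, on past and future errors. Nishi's framework permits this, and some dependence is necessary. If $\mu_{T,t}$ is independent of $\{(z_t,\varepsilon_t)\}$, then $T^{-1}\sum_t(z_t-\bar z)\mu_{T,t}$ has conditional mean zero and conditional variance $O_p(1/T)$. Least squares is then $\sqrt T$-consistent.

### 4.2 When the intercept is a random walk

Under Assumption 3, Theorem 2 gives the parametric rate for Example 2. This fails under the weaker orthogonality condition in Assumption 2(b).

**Theorem 3.** *Consider model (5) under Assumption 2. Let $\mu_{T,t}=\mu_{T,0}+T^{-1/2}\sum_{i=1}^tu_i$, where $\mu_{T,0}=O_p(1)$ and the $u_i$ are i.i.d. $N(0,1)$, with arbitrary dependence on the regressors and errors. The optimal rate for $\theta_T$ is $\log T/\sqrt T$. More precisely:*

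*(i) The estimator in Theorem 1 attains this rate with $h=(\log T)^{-2}$.*

*(ii) Fix $s>0$. For all large $T$, two such models generate identical data, although their slopes differ by at least*

$$
\frac{\log T}{20(s+1)\sqrt T}.
$$

*In both models, each of $\{z_t\}$ and $\{\varepsilon_t\}$ is i.i.d. $N(0,1)$. The pair $(z_t,\varepsilon_t)$ is stationary and Gaussian, and is $L_2$-NED on an i.i.d. sequence with lag-$k$ coefficient at most $3k^{-s}$.*

For large $s$, the two models satisfy Nishi's Assumption 2 with constants independent of $T$. Correlation between a stochastic trend and the noise is known to obstruct their separation (Watson, 1986). Theorem 3 shows that correlation with the regressor also slows estimation of a constant slope.

### 4.3 Implications for bandwidth selection

Nishi's theorem gives the rate $T^{-\alpha/(2\alpha+1)}$ in every row of the following table, with $\alpha=1/2$ in the last.

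| Intercept | Regressor and errors | Optimal rate for the slope |
|---|---|---|
| $q=0$ | Assumption 3 | $T^{-\alpha/(2\alpha+1)}$ |
| $0<q<1$, $\alpha q<1/2$ | Assumption 3 | $T^{-\alpha/(1+2\alpha(1-q))}$ |
| $q\ge1$, $\alpha<1/2$ | Assumption 3 | $T^{-\alpha}$ |
| $\alpha\min(q,1)\ge1/2$ | Assumption 3 | $T^{-1/2}$ |
| Gaussian random walk | Assumption 2 | $T^{-1/2}\log T$ |

If the other coefficients are only known to be smooth in probability, no larger bandwidth exponent than $-1/(2\alpha+1)$ can be guaranteed to give a centered normal limit for a stable coefficient. A moment bound on their oscillation does justify a wider bandwidth, as in (4). When Assumption 2(a) holds for every $r$, Theorem 2 shows that the endpoint $2\rho(\alpha,q)-1$ cannot be raised.

## 5 Conclusion

We determined how far the rate in Nishi (2024) can be improved for a constant coefficient. Under smoothness in probability it cannot be improved. Under a $q$-th moment bound, the best exponent is $\rho(\alpha,q)$, and kernel regression approaches it when Assumption 2 holds for every $r$. For a Gaussian random-walk intercept under Assumption 2, the optimal rate exceeds the parametric one by exactly a logarithmic factor.

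Our results for the kernel estimator rely on stable second moments of the regressors. We have not addressed adaptation to unknown $(\alpha,q)$, or the rates available when the coefficients are required to be predetermined.

## Appendix A: Proofs of the Main Results

Write $\mu_i=\mu_{T,i}$, $n=Th$, $k_i=K((t-i)/n)$ and $W=\{i:|i-t|\le n\}$. For large $T$, the window $W$ lies inside the sample. Partition the identity matrix as $(E_1,E_2)$, so that $z_i=E_1'x_i$ and $w_i=E_2'x_i$.

For an interval $I\subset W$, let $\Xi_I=\sum_{i\in I}k_i(x_ix_i'-\Omega)$. The weights are bounded and have bounded total variation. Summation by parts and Assumption 2(a) therefore give

$$
(E\|\Xi_I\|^r)^{1/r}\le C|I|^{1/2}. \tag{A.1}
$$

The first lemma uses a dyadic argument in the spirit of Young (1936).

**Lemma 1.** *Under the conditions of Theorem 1, the quantity*

$$
U=n^{-1}\sum_{i\in W}k_i(x_ix_i'-\Omega)E_2(\mu_i-\mu_t)
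$$

*has the order given on the right side of (3).*

**Proof.** Let $L$ be the least integer with $2^L\ge|W|$. For $0\le j\le L$, cut $W$ from the left into intervals of length $2^j$, the last possibly shorter. Call this partition $\mathcal P_j$. It has at most $Cn2^{-j}$ elements. If $i_j$ is the left endpoint of the element containing $i$, then

$$
\mu_i-\mu_t=\sum_{j=0}^{L-1}(\mu_{i_j}-\mu_{i_{j+1}})+(\mu_{i_L}-\mu_t).
$$

Count the last term as the term of level $L$. The term of level $j$ is constant on each $I\in\mathcal P_j$. Its norm is at most $\omega_{\min I}(2^j)$, and also at most $2\bar\omega$, where $\bar\omega=\omega_t(\lfloor n\rfloor)=O_p(h^\alpha)$. Hence

$$
\|U\|\le\frac1n\sum_{j=0}^L\sum_{I\in\mathcal P_j}\|\Xi_I\|\min\{2\bar\omega,\ \omega_{\min I}(2^j)\}. \tag{A.2}
$$

Suppose $q>0$. Bound the minimum by $(2\bar\omega)^{1-\kappa}\omega_{\min I}(2^j)^\kappa$. Since $\kappa r/(r-1)\le q$, Hölder's inequality and (A.1) yield

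$$
E\big[\|\Xi_I\|\,\omega_{\min I}(2^j)^\kappa\big]\le C2^{j/2}(2^j/T)^{\alpha\kappa}.
$$

By Markov's inequality,

$$
\|U\|=O_p\Big(h^{\alpha(1-\kappa)}T^{-\alpha\kappa}\sum_{j=0}^L2^{j(\alpha\kappa-1/2)}\Big).
$$

The factor before the sum equals $h^\alpha n^{-\alpha\kappa}$. The sum is $O(1)$, $O(\log T)$ or $O(n^{\alpha\kappa-1/2})$ according as $\alpha\kappa$ is below, equal to or above $1/2$. This gives the stated orders.

Suppose $q=0$, and fix $M$. On the event $\bar\omega\le Mh^\alpha$, (A.2) bounds $h^{-\alpha}\|U\|$ by a random variable whose expectation is, by Cauchy–Schwarz, at most

$$
C\sum_{j=0}^L2^{-j/2}\eta_{T,j},\qquad
\eta_{T,j}^2=\max_iE\big[\min\{2M,\ h^{-\alpha}\omega_i(2^j)\}^2\big].
$$

We have $\eta_{T,j}\le2M$. For fixed $j$, Definition 1(b) and $n\to\infty$ imply $\eta_{T,j}\to0$. The sum thus tends to zero by dominated convergence. Letting $M\to\infty$ gives $U=o_p(h^\alpha)$. ∎

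**Proof of Theorem 1.** Let $\hat\Omega=n^{-1}\sum_ik_ix_ix_i'$. Since $n^{-1}\sum_ik_i=1+O(1/n)$, (A.1) gives $\hat\Omega=\Omega+O_p(n^{-1/2})$. Using $E_1'E_2=0$, we obtain

$$
\begin{aligned}
S_{T,t}&=E_1'\hat\Omega^{-1}\frac1n\sum_ik_ix_ix_i'E_2(\mu_i-\mu_t)\\
&=E_1'\hat\Omega^{-1}U+E_1'(\hat\Omega^{-1}-\Omega^{-1})\Omega E_2\,\frac1n\sum_ik_i(\mu_i-\mu_t).
\end{aligned}
$$

Lemma 1 bounds the first term. The second is $O_p(n^{-1/2}h^\alpha)$, which is within each bound in (3).

If $\theta_{T,t}$ is constant, then $\hat\theta_t^\circ-\theta_T=E_1'\hat\Omega^{-1}n^{-1}\sum_ik_ix_i\varepsilon_i$. This is $O_p(n^{-1/2})$ by Assumption 2(b). ∎

**Proof of Corollary 1.** The estimator $\hat\theta_t^\circ$ comes from model (1) with coefficient $(\theta_{T,t}',0')'$, which is in type-a $\mathrm{TVP}(\alpha_1)$. Under the stated conditions, Corollary 1 of Nishi (2024) gives $\sqrt n(\hat\theta_t^\circ-\theta_{T,t})\xrightarrow{d}N(0,V)$ for $-1<\gamma<-1/(2\alpha_1+1)$. It remains to show that $\sqrt n\,S_{T,t}=o_p(1)$.

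If $\alpha\kappa\ge1/2$, this follows from (3) for every $\gamma<0$. Otherwise it holds when

$$
\alpha\gamma+(1+\gamma)(1/2-\alpha\kappa)<0,
$$

which is equivalent to $(1+\gamma)/2<\rho(\alpha,\kappa)$. As $r\to\infty$, we have $\rho(\alpha,\kappa)\to\rho(\alpha,q)$. For $q=0$, the $o_p$ bound in (3) covers the endpoint. ∎

We turn to the construction behind (6). The independence assertion in the next lemma is the discrete Burke theorem, whose short proof we include.

**Lemma 2.** *Let $0<\epsilon\le1/4$. An i.i.d. Bernoulli$(1/2+\epsilon)$ sequence $\{V_i\}$ and an i.i.d. Bernoulli$(1/2)$ sequence $\{D_i\}$ can be coupled so that, for any $N$ consecutive indices,*

$$
P(V_i\ne D_i\text{ for at least one of them})\le12\epsilon\sqrt N .
$$

**Proof.** Put $v=1/2+\epsilon$, $\varrho=(1-v)/v$ and $\nu(k)=(1-\varrho)\varrho^k$ for $k\ge0$. Take independently an initial queue length $Q_0\sim\nu$, arrivals $B_i\sim$ Bernoulli$(1/2)$ and services $V_i\sim$ Bernoulli$(v)$. Define departures and queue lengths by

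$$
D_i=\min(V_i,\ Q_{i-1}+B_i),\qquad Q_i=Q_{i-1}+B_i-D_i .
$$

If $Q_{i-1}\sim\nu$, then

$$
\begin{aligned}
P(D_i=1,Q_i=k)&=\tfrac v2\{\nu(k)+\nu(k+1)\}=\nu(k)/2,&&k\ge0,\\
P(D_i=0,Q_i=k)&=\tfrac{1-v}2\{\nu(k-1)+\nu(k)\}=\nu(k)/2,&&k\ge1,
\end{aligned}
$$

and $P(D_i=0,Q_i=0)=\nu(0)/2$. By induction, $D_1,\dots,D_i,Q_i$ are independent, each $D_j$ is Bernoulli$(1/2)$, and $Q_i\sim\nu$.

Let $H=\max_{0\le m\le N}\sum_{l=i+1}^{i+m}(V_l-B_l)$, which is independent of $Q_i$. At the first disagreement among $i+1,\dots,i+N$, the services have exceeded the initial queue plus the arrivals. A disagreement therefore implies $Q_i<H$. By Doob's inequality,

$$
P(Q_i<H)\le(1-\varrho)EH\le4\epsilon(\epsilon N+2\sqrt N).
$$

This proves the bound when $\epsilon\sqrt N\le1$. Otherwise the bound is trivial. ∎

**Lemma 3.** *There are absolute constants $d_0>0$ and $C$ with the following property. For $0<d\le d_0$, an i.i.d. $N(d,1)$ sequence $\{X_j\}$ and an i.i.d. $N(0,1)$ sequence $\{X_j'\}$ can be coupled so that $|X_j-X_j'|\le3$ for all $j$ and, for any $N$ consecutive indices,*

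$$
P(X_j\ne X_j'\text{ for at least one of them})\le Cd\sqrt N .
$$

Under any coupling, this probability is at least the total variation distance $2\Phi(d\sqrt N/2)-1$. The lemma attains that order on all windows simultaneously.

**Proof.** *Step 1: decomposition into local moves.* Put

$$
G(x)=\Phi(x)-\Phi(x-d),\qquad \chi_k(x)=(1-|x-k|)_+,\qquad M=\lfloor d^{-1/2}\rfloor .
$$

Below, $k$ runs over the integers with $|k|\le M$. Let $g_k=-(G\chi_k)'$, which integrates to zero.

For small $d$ and $|x|\le M+1$, we have $\phi(x-u)\le2\phi(x)$ for all $u\in[0,d]$. Thus $G(x)\le2d\phi(x)$ and $|G'(x)|\le2d(|x|+1)\phi(x)$. It follows that, almost everywhere,

$$
|g_k(x)|\le\epsilon_k\,\phi(x)\,1\{|x-k|<1\},\qquad \epsilon_k=2d(|k|+3)\le\tfrac14 . \tag{A.3}
$$

Define $\pi_k=\epsilon_k^{-1}\int(g_k)_+$ and $f_k^\pm=(\pm g_k)_+/(\pi_k\epsilon_k)$. The $f_k^\pm$ are probability densities on $(k-1,k+1)$, and $\pi_k\le\int_{k-1}^{k+1}\phi$. Each $x$ lies in at most two of these intervals, so (A.3) gives

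$$
f_*:=\phi-\sum_k\frac{|g_k|}{2\epsilon_k}\ge0 .
$$

We obtain two mixtures with the same weights:

$$
\begin{aligned}
\phi&=f_*+\sum_k\pi_k\big\{\tfrac12f_k^++\tfrac12f_k^-\big\},\\
f:=\phi+\sum_kg_k&=f_*+\sum_k\pi_k\big\{(\tfrac12+\epsilon_k)f_k^++(\tfrac12-\epsilon_k)f_k^-\big\}.
\end{aligned}
$$

*Step 2: one queue for each $k$.* Give the indices $j$ independent labels, equal to $k$ with probability $\pi_k$ and to $*$ otherwise. For label $*$, draw $X_j'=X_j''$ from the normalized $f_*$.

For each $k$, take an independent copy of the coupling in Lemma 2 with $\epsilon=\epsilon_k$. If $j$ is the $i$-th index with label $k$, draw fresh variables $Y_j^+\sim f_k^+$ and $Y_j^-\sim f_k^-$. Set $X_j'=Y_j^+$ if $D_i=1$, and $X_j'=Y_j^-$ otherwise. Define $X_j''$ in the same way from $V_i$.

Then $\{X_j'\}$ is i.i.d. with density $\phi$, $\{X_j''\}$ is i.i.d. with density $f$, and $|X_j''-X_j'|\le2$. Given the labels, a window of $N$ indices uses $N_k$ consecutive steps of queue $k$, where $EN_k=N\pi_k$. The probability of a disagreement in the window is therefore at most

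$$
12\sum_k\epsilon_kE\sqrt{N_k}\le24\,d\sqrt N\sum_k(|k|+3)\sqrt{\pi_k}\le Cd\sqrt N .
$$

*Step 3: correction of the tails.* The distribution function of $f$ is $F=\Phi-G\sum_k\chi_k$. It is continuous and satisfies $\Phi(x-d)\le F(x)\le\Phi(x)$, with equality on the left for $|x|\le M$.

Set $X_j=d+\Phi^{-1}(F(X_j''))$. These variables are i.i.d. $N(d,1)$, and $0\le X_j-X_j''\le d$. Also, $X_j=X_j''$ unless $|X_j''|>M$. For small $d$, that event has probability $P(|N(d,1)|>M)\le d^2$. This step adds at most $\min(1,Nd^2)\le d\sqrt N$ to the probability of a disagreement. ∎

**Lemma 4.** *Let $\ell$ be a positive integer and let $0<\delta\sqrt\ell\le d_0$. There are $\varepsilon_t,\varepsilon_t'$, each satisfying Assumption 3, and a path $\mu_t$ such that $\delta z_t+\varepsilon_t=\mu_t+\varepsilon_t'$ for all $t$, and*

$$
|\mu_t|\le3\ell^{-1/2},\qquad P(\omega_t(a)\ne0)\le C\delta(\sqrt\ell+\sqrt a)\quad\text{for all }t,a. \tag{A.4}
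$$

**Proof.** Apply Lemma 3 with $d=\delta\sqrt\ell$. Take two i.i.d. $N(0,1)$ sequences $v_t$ and $v_t'$, with the coupling, $\{z_t\}$, $\{v_t\}$ and $\{v_t'\}$ mutually independent. Cut the positive integers into blocks of length $\ell$, and let $\bar v_j$ be the mean of $v_t$ over block $j$. For $t$ in block $j$, put

$$
e_t=\frac{X_j-d}{\sqrt\ell}+v_t-\bar v_j,\qquad
e_t'=\frac{X_j'}{\sqrt\ell}+v_t-\bar v_j,\qquad
\mu_t=z_t\frac{X_j-X_j'}{\sqrt\ell}.
$$

Each of $\{e_t\}$ and $\{e_t'\}$ is i.i.d. $N(0,1)$, and $z_t(\delta+e_t)=\mu_t+z_te_t'$. Now set

$$
\varepsilon_t=z_te_t+\sqrt{1-z_t^2}\,v_t',\qquad
\varepsilon_t'=z_te_t'+\sqrt{1-z_t^2}\,v_t' .
$$

Given $\{z_t\}$, each of these sequences is i.i.d. $N(0,1)$, and the required identity holds.

The window defining $\omega_t(a)$ meets at most $2a/\ell+2$ blocks. If $X_j=X_j'$ on all of them, then $\omega_t(a)=0$. Lemma 3 now gives (A.4). ∎

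**Proof of Theorem 2.** *Attainability.* Let $\bar q=\min(q,1)$ and $m=\lfloor T^{2\rho}/2\rfloor$. We apply a differencing estimator of the type in Yatchew (1997) to the first $2m$ observations:

$$
\tilde\theta=\frac{\sum_{i=1}^m\Delta z_{2i}\Delta y_{2i}}{\sum_{i=1}^m(\Delta z_{2i})^2}.
$$

The denominator divided by $m$ converges in probability to $2\operatorname{Var}(z_1)>0$. The errors contribute $O_p(m^{-1/2})=O_p(T^{-\rho})$. Since $|\Delta z_{2i}|\le2$, the intercept contributes at most $O_p(1)$ times

$$
\frac1m\sum_{i=1}^m|\Delta\mu_{2i}|
\le\{2\omega_1(2m)\}^{1-\bar q}\,\frac1m\sum_{i=1}^m\omega_{2i}(1)^{\bar q}
=O_p\big(T^{2\rho\alpha(1-\bar q)-\alpha}\big),
$$

with the convention $0^0=1$. By (2), the last exponent is at most $-\rho$.

*Construction for $q=0$.* Take $\ell=\lceil T^{2\rho}\rceil$, so that $\delta_T\sqrt\ell\to0$ and $\ell^{-1/2}\le(\ell/T)^\alpha$. Apply Lemma 4. For $a\ge\ell$, we have $\omega_t(a)\le6\ell^{-1/2}\le6(a/T)^\alpha$. For $a<\ell$, we have $P(\omega_t(a)\ne0)\le C\delta_T\sqrt\ell\to0$ uniformly. Thus Definition 1(b) holds.

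*Construction for $0<q<1$ and $\rho<1/2$.* In this case $\alpha q<1/2$. Put

$$
b=T^{2\rho},\qquad A=(b/T)^\alpha,\qquad \ell=\lceil A^{-2}\rceil .
$$

Equation (2) gives $\delta_T=b^{-1/2}=Ab^{-\alpha q}$. Hence $\delta_T\sqrt\ell\le\sqrt2\,b^{-\alpha q}\to0$, and Lemma 4 applies. Using $a\ge1$ and $\min(1,x^{1/2})\le x^{\alpha q}$, we get

$$
P(\omega_t(a)\ne0)\le C\big[b^{-\alpha q}+\min\{1,(a/b)^{1/2}\}\big]\le C(a/b)^{\alpha q}.
$$

Since $\omega_t(a)\le6A$, it follows that

$$
E[\omega_t(a)^q]\le CA^q(a/b)^{\alpha q}=C(a/T)^{\alpha q}.
$$

*Construction for $q\ge1$ and $\rho<1/2$.* Here $\rho=\alpha$. Take $\mu_t=T^{-\alpha}z_t$ and $\varepsilon_t'=\varepsilon_t$. Then $\omega_t(a)\le2(a/T)^\alpha$.

*Optimality.* Let $r_T=o(T^{-\rho})$. If $\rho<1/2$, use (6), choosing $\delta_T=(r_TT^{-\rho})^{1/2}$ when $q=0$. An estimator takes the same value in both models, and $\delta_T/r_T\to\infty$. Its error therefore cannot be $O_p(r_T)$ in both.

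If $\rho=1/2$, take $\mu_t=0$ and compare the slopes $0$ and $T^{-1/2}$. The Kullback–Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$. An $O_p(r_T)$ estimator would give a test with both error probabilities tending to zero, which is impossible. ∎

## Appendix B: The Case of a Rescaled Random Walk Intercept

**Proof of Theorem 3.** (i) Apply Theorem 1 with $\alpha=1/2$ and $q=r=2$. The error is

$$
O_p\big((Th)^{-1/2}+T^{-1/2}\log T\big),
$$

and $h=(\log T)^{-2}$ gives the claim.

(ii) Let $\{z_t\}_{t\in\mathbb Z}$ be i.i.d. $N(0,1)$ and let $m=\lfloor T^{1/(4s+4)}\rfloor$. Define

$$
c_k=\frac1{10\sqrt T}\sum_{j=|k|+1}^m\frac1j,\qquad k\in\mathbb Z,
$$

where empty sums are zero, and put

$$
P_t=\sum_{k\ge1}c_kz_{t-k},\qquad F_t=\sum_{k\ge1}c_kz_{t+k},\qquad \zeta_t=c_0z_t+P_t+F_t .
$$

We normalize spectral densities so that unit white noise has density one.

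*Step 1: the random walks.* We have

$$
\sqrt T\,\Delta\zeta_t=\sum_{k=1}^m\frac{z_{t+k-1}-z_{t-k}}{10k}.
$$

Its spectral density is $B(\lambda)^2$, where $B(\lambda)=\frac15\sum_{k=1}^mk^{-1}\sin((k-\frac12)\lambda)$.

Let $0<\lambda\le\pi$. The terms with $k\le1/\lambda$ contribute at most $1$ in absolute value to the last sum. Sums of $\sin((k-\frac12)\lambda)$ over consecutive $k$ are bounded by $1/\sin(\lambda/2)\le\pi/\lambda$. By summation by parts, the remaining terms contribute at most $\pi$. Hence $|B|\le(1+\pi)/5<1$.

Let $\tilde u_t$ be a centered stationary Gaussian sequence with spectral density $1-B^2$, independent of $\{z_t\}$. Set

$$
\mu_t^\pm=\mp\zeta_t+T^{-1/2}\sum_{i=1}^t\tilde u_i .
$$

For either sign, $\sqrt T\Delta\mu_t^\pm$ is Gaussian with spectral density one, and so is i.i.d. $N(0,1)$. The initial values $\mp\zeta_0$ have variance $\sum_kc_k^2\to0$.

*Step 2: the errors.* Let $\hat c(\lambda)=\sum_{k\ge1}c_ke^{ik\lambda}$. For a Fourier series with coefficients $b_k$, use the submultiplicative norm $\sum_k(1+|k|)^s|b_k|$. The norms of $\hat c$ and its conjugate are at most

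$$
m^{s+1}c_0=O(T^{-1/4}\log T).
$$

For large $T$, the binomial series therefore shows that $(1-4|\hat c|^2)^{1/2}$ has norm at most $2$. Its Fourier coefficients $\psi_k$ are real.

Take an i.i.d. $N(0,1)$ sequence $v_t$, independent of everything above, and set

$$
\tilde\varepsilon_t=\sum_k\psi_kv_{t-k},\qquad
\varepsilon_t^+=2P_t+\tilde\varepsilon_t,\qquad
\varepsilon_t^-=-2F_t+\tilde\varepsilon_t .
$$

Both $P_t$ and $F_t$ have spectral density $|\hat c|^2$. Thus each of $\varepsilon_t^\pm$ has spectral density one and is i.i.d. $N(0,1)$. For large $T$, the absolute values of its moving-average coefficients beyond lag $k$, in both directions, sum to at most $3k^{-s}$. This is the asserted NED bound on $\{(z_t,v_t)\}$.

*Step 3: orthogonality.* Fix either sign and drop it from the notation. By construction, $E[z_t\varepsilon_t]=0$. For $t\ne t'$, the Gaussian product formula gives

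$$
E[z_t\varepsilon_tz_{t'}\varepsilon_{t'}]=E[z_t\varepsilon_{t'}]\,E[z_{t'}\varepsilon_t]=0,
$$

because the error loads only on past regressors or only on future ones. Third moments vanish, and $\varepsilon_t$ is white noise. Hence $x_t\varepsilon_t=(z_t\varepsilon_t,\varepsilon_t)'$ is centered and serially uncorrelated, with identity covariance matrix. Assumption 2(a) holds because $z_t$ is i.i.d. Gaussian.

*Step 4: identical data.* From the definitions,

$$
c_0z_t+\mu_t^++\varepsilon_t^+
=P_t-F_t+T^{-1/2}\sum_{i=1}^t\tilde u_i+\tilde\varepsilon_t
=-c_0z_t+\mu_t^-+\varepsilon_t^- .
$$

The two slopes differ by

$$
2c_0\ge\frac{\log(m+1)}{5\sqrt T}\ge\frac{\log T}{20(s+1)\sqrt T}.
$$

This proves (ii). No estimator can have error $o_p(\log T/\sqrt T)$ in both models, so the rate in (i) is optimal. ∎
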